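# The Exact Price of Convexity for Linear Prediction With Block-missing Multi-modality Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When whole modalities are missing for some subjects, available-case covariances estimate the prediction error of each fixed linear predictor accurately in any dimension. The resulting objective need not be convex, so methods such as DISCOM modify it. We ask how much accuracy every convex replacement must lose. Consider Gaussian predictors whose covariance eigenvalues lie in $[1-\theta,1+\theta]$. When each modality has many more predictors than there are subjects, the minimax error over all convex surrogates, quadratic or not, converges to $\theta\min\{1,2-2/\rho\}$. Here $\rho$ is the fractional covering number of the missing patterns. If $\rho\ge2$, as when four modalities are observed in pairs, ignoring the data is asymptotically minimax. We also locate the breakdown up to constants. Convexity costs nothing in rate while the dimension is a small fraction of the smallest pairwise sample size. Far above that size, complete-case analysis is asymptotically minimax, including the constant. Finally, we characterize the attainable shrinkage targets and give a lower bound for every imputation method.

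**KEYWORDS:** Block-missing; Convexity; Fractional cover; Imputation; Minimax risk; Shrinkage.

## 1. Introduction

Studies that combine imaging, genomic and clinical measurements rarely collect every modality from every subject. Linear prediction seems well suited to such data, because its risk involves only second moments, and each moment involves at most two modalities. The relevant sample size should then be the smallest number $n_{\rm pair}$ of subjects who share two modalities. This can be far larger than the number $n_{\rm comp}$ of complete cases.

The DISCOM method of Yu et al. (2020) is built on this observation. Since the available-case covariance matrix can be indefinite, DISCOM shrinks its blocks until it is positive semidefinite and then solves a Lasso problem. Other repairs include max-norm projection (Datta and Zou 2017), weighted Frobenius projection (Takada et al. 2019) and shrinkage toward the identity (Park et al. 2024). Imputation also produces a convex objective.

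In this article, we ask whether a convex objective can keep the pairwise sample size, and if not, how accurate it can be. We allow every convex function of the coefficient vector, with arbitrary dependence on the data. There are three main results.

1. For every family of missing patterns, we find the exact limiting minimax error in high dimensions. It depends on the patterns only through their fractional covering number, and a weighted Gram matrix attains it.
2. The effective sample size of convex surrogates drops from $n_{\rm pair}$ to $n_{\rm comp}+1$ as the dimension of the modalities passes the order of $n_{\rm pair}$. Without convexity it stays at $n_{\rm pair}$.
3. In high dimensions, every positive semidefinite estimator responds on average to a randomly oriented signal as a blockwise linear shrinkage rule. This gives limits on shrinkage, imputation and two-step Lasso methods.

Existing minimax theory does not address this question. The lower bounds of Lounici (2014) and Cai and Zhang (2016) concern matrix norms, for which projection onto the positive semidefinite cone at most doubles the error. Risebrow and Berrett (2026) obtain optimal regression rates for block-missing data over unrestricted estimators. Closest to our question, Park et al. (2024) analyze their convexified Lasso when $n\gtrsim\mathrm{tr}(\Sigma)^2\log p$, and suggest that a trace factor is the expense of convexification. Bordino and Berrett (2024) show that incompatibility of blockwise covariance matrices is hard to detect in high dimensions, a related obstruction. The conflict between nonnegativity and exact unbiasedness is classical for variance components (LaMotte 1973). We know of no earlier minimax separation between convex and unrestricted estimates of the prediction risk.

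Our proofs use three familiar ideas: the second-moment method for spiked covariance models (Perry et al. 2018; see also Onatski et al. 2013), the representation of a quadratic exponential law on a sphere as a conditioned Gaussian (Berlin and Kac 1952; Kume and Wood 2005), and the comparison of Gaussian laws by adding independent noise (Anderson 1955). We combine them to place three posterior draws, from two indistinguishable models, at the ends and the midpoint of a segment.

Section 2 sets up the problem and defines the estimator. Section 3 states the results, Section 4 evaluates them on examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Motivation and Methodology

We write $\|\cdot\|$ for the Euclidean and operator norms, and $A\succeq0$ if $A$ is positive semidefinite. For a $K\times K$ matrix $A$ and a matrix $\Sigma$ with $K^2$ blocks, $A\circ\Sigma$ has blocks $A_{kl}\Sigma_{kl}$. The positive constants $c$ and $C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $K$ and on the parameter $\theta$ below.

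### 2.1. Motivation

There are $K\ge2$ modalities, of dimensions $p_1,\dots,p_K$. Put $p=\sum_kp_k$ and $d=\min_kp_k$. Subject $i$ has predictors $x_i=(x_{i1},\dots,x_{iK})$, and $x_{ik}$ is observed when $k$ belongs to a nonempty pattern $P_i\subseteq\{1,\dots,K\}$.

Let $\mathcal P$ be the family of patterns that occur, $n_P$ the number of subjects with pattern $P$, and $n_{\min}=\min_{P\in\mathcal P}n_P$. Let $n_k$ and $n_{kl}$ count the subjects with modality $k$ and with both $k$ and $l$, so that $n_{\rm pair}=\min_{k\ne l}n_{kl}$. We assume the following throughout.

**(A1)** The vectors $x_1,\dots,x_n$ are iid $N(0,\Sigma)$, with $\Sigma\in\mathcal S=\{\Sigma:\|\Sigma-I\|\le\theta\}$ for a fixed $\theta\in(0,1)$.

**(A2)** The patterns are nonrandom and $n_{\rm pair}\ge1$.

Any fixed positive range for the eigenvalues reduces to (A1) by rescaling.

Let $\tilde\Sigma$ be the available-case covariance matrix, whose $(k,l)$ block averages $x_{ik}x_{il}^T$ over the subjects having both modalities. Let $\tilde\Sigma_I$ be its block-diagonal part and $\tilde\Sigma_C=\tilde\Sigma-\tilde\Sigma_I$. Let $\tilde\mu$ be the available-case estimate of $\mu=\mathrm{cov}(x,y)$. DISCOM solves

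$$\min_\beta\ \tfrac12\beta^T\hat\Sigma\beta-\tilde\mu^T\beta+\lambda\|\beta\|_1 \tag{1}$$

with $\hat\Sigma=\alpha_1\tilde\Sigma_I+\alpha_2\tilde\Sigma_C+\alpha_3I$. Its error bounds use $\alpha_1,\alpha_2\to1$, while (1) is bounded below only if $\hat\Sigma\succeq0$.

These requirements can conflict when $d/n\to\infty$. Choose a subject $i$ with modalities $k$ and $l$. Let $\beta$ be the shortest vector such that $x_{ik}^T\beta_k=\sqrt{n_k}$, $x_{il}^T\beta_l=-\sqrt{n_l}$, and all other observed products $x_{jh}^T\beta_h$ vanish. Then $\|\beta\|^2=O_p(n/d)$ and

$$\beta^T\hat\Sigma\beta=2\alpha_1-2\alpha_2\frac{\sqrt{n_kn_l}}{n_{kl}}+\alpha_3\|\beta\|^2 .$$

For bounded weights, convexity thus forces $\alpha_2\le\alpha_1n_{kl}/\sqrt{n_kn_l}+o_p(1)$. We want to know whether a better convex repair avoids this bias.

### 2.2. Convex Surrogates and Their Risk

Up to a constant, the prediction error of $\beta$ is $\beta^T\Sigma\beta-2\mu^T\beta$. The linear term is easy to estimate and does not affect convexity, so we focus on the quadratic term.

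A *surrogate* is a function $F:\mathbb R^p\to\mathbb R$ that depends measurably on the observed predictors and on independent auxiliary randomness. Its risk is

$$\mathcal R(F)=\sup_{\Sigma\in\mathcal S}\ \sup_{\beta\ne0}\ \frac{\big[E\{F(\beta)-\beta^T\Sigma\beta\}^2\big]^{1/2}}{\|\beta\|^2}.$$

The supremum is outside the expectation, so accuracy is required only for one prespecified predictor at a time. Our lower bounds also cover procedures that use the responses, since $y$ may be independent of $x$.

Let $\mathcal M$ be the infimum of $\mathcal R(F)$ over all surrogates, and $\mathcal M_{\rm cvx}$ the infimum over those that are convex for every dataset. We write $\mathcal R(\hat\Sigma)$ when $F(\beta)=\beta^T\hat\Sigma\beta$. The estimate $\hat\Sigma=I$, which ignores the data, has risk $\theta$.

### 2.3. An Estimate Based on a Fractional Cover

The fractional covering number of $\mathcal P$ is

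$$\rho=\min\Big\{\sum_{P\in\mathcal P}\pi_P:\ \pi_P\ge0,\ \ \sum_{P\ni k}\pi_P\ge1\text{ for all }k\Big\}. \tag{2}$$

It equals 1 if there are complete cases, and is at least $K/(K-1)$ otherwise.

Let $\pi$ solve (2) and put $t_k=\sum_{P\ni k}\pi_P$. Let $\check x_i$ have blocks $x_{ik}/t_k$ for $k\in P_i$ and zero blocks elsewhere. If $\rho<2$, define

$$\hat\Sigma^\star=\sum_{P\in\mathcal P}\frac{\pi_P}{n_P}\sum_{i:P_i=P}\check x_i\check x_i^T+\mathrm{diag}\{(1-1/t_k)I_{p_k}\}. \tag{3}$$

If $\rho\ge2$, define $\hat\Sigma^\star=I$. In both cases $\hat\Sigma^\star\succeq0$.

## 3. Theoretical Study

Write $\varepsilon_n=\{(n+\log d)/d\}^{1/2}$, which tends to zero when $d/n\to\infty$.

### 3.1. Exact Minimax Risk

**Theorem 1.** Let $\Delta=\theta\min\{1,\,2-2/\rho\}$. Then

$$\Delta-C\varepsilon_n\ \le\ \mathcal M_{\rm cvx}\ \le\ \mathcal R(\hat\Sigma^\star)\ \le\ \Delta+6\,n_{\min}^{-1/2}.$$

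Moreover, for every convex surrogate $F$ there are $\Sigma\in\mathcal S$ and $\beta\ne0$ such that

$$P\big\{|F(\beta)-\beta^T\Sigma\beta|\ge(\Delta-C\varepsilon_n)\|\beta\|^2\big\}\ge\tfrac13-C\varepsilon_n .$$

*Remark 1.* If $n_{\min}\to\infty$ and $d/n\to\infty$, then $\mathcal M_{\rm cvx}=\Delta+o(1)$. The pairwise overlaps do not enter this limit, and nonquadratic convex functions do no better than the matrix (3). If no subject has more than half of the modalities, then $\rho\ge2$ and $\Delta=\theta$, the risk of using no data.

*Remark 2.* Suppose all patterns of size $r$ occur equally often, with $r>K/2$. Then $\rho=K/r$, and uniform weights in (3) give

$$\hat\Sigma^\star=\tilde\Sigma_I+\frac{r-1}{K-1}\tilde\Sigma_C .$$

So a member of the DISCOM family is asymptotically minimax among all convex surrogates. For $r<K$, its cross-modality weight stays away from one.

### 3.2. Effective Sample Size

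The next result allows the total sample size to be much larger than $d$.

**Theorem 2.** There are constants $c$ and $C$ for which the following hold.

(a) In every dimension, $\mathcal M\asymp n_{\rm pair}^{-1/2}$, and $\tilde\Sigma$ attains this rate.

(b) If $p\le c\,n_{\rm pair}$, then $\mathcal M_{\rm cvx}\asymp n_{\rm pair}^{-1/2}$.

(c) If $d\ge Cn_{\rm pair}$, then $\mathcal M_{\rm cvx}\asymp(1+n_{\rm comp})^{-1/2}$.

(d) If $d/n_{\rm pair}\to\infty$ and $n_{\rm comp}\to\infty$, then

$$\mathcal M_{\rm cvx}=\{1+o(1)\}\,(1+\theta)\sqrt{2/n_{\rm comp}} .$$

*Remark 3.* The complete-case sample covariance matrix has risk exactly $(1+\theta)\sqrt{2/n_{\rm comp}}$. In (d), the incomplete subjects therefore do not improve even the leading constant. When the modalities have comparable dimensions, (b) and (c) place the transition at $p\asymp n_{\rm pair}$.

*Remark 4.* Call $\hat\Sigma$ *equivariant* if rotating the data by a block-diagonal orthogonal matrix $O$ changes it to $O\hat\Sigma O^T$. Examples are DISCOM shrinkage with fixed weights and eigenvalue clipping of $\tilde\Sigma$. Any $\beta$ can be rotated to have at most $K$ nonzero entries, and then $\|\beta\|_1^2\le K\|\beta\|^2$. Hence every equivariant $\hat\Sigma\succeq0$ satisfies

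$$\sup_{\Sigma\in\mathcal S}\max_{j,t}\{E(\hat\sigma_{jt}-\sigma_{jt})^2\}^{1/2}\ge\mathcal M_{\rm cvx}/K .$$

The max-norm projection of Datta and Zou (2017) avoids this entrywise bound because it depends on the coordinate basis. Theorem 2 shows that such dependence is necessary.

### 3.3. Shrinkage, Imputation and the Lasso

Let $\mathcal K$ be the cone of sums $\sum_{P\in\mathcal P}A^P$, where each $A^P$ is a positive semidefinite $K\times K$ matrix supported on $P\times P$. When $\mathcal P$ consists of all sets of size $r$, these are the matrices of factor width at most $r$ (Boman et al. 2005).

Let $v_1,\dots,v_K$ be independent, with $v_k$ uniform on the unit sphere of the first $d$ coordinates of modality $k$. Let $V$ be the $p\times K$ block-diagonal matrix with blocks $v_k$.

**Theorem 3.** Suppose $\hat\Sigma\succeq0$ and $E(\beta^T\hat\Sigma\beta)^2\le B^2$ for all $\Sigma\in\mathcal S$ and all unit vectors $\beta$. There exist $A\in\mathcal K$ and a diagonal matrix $D\succeq0$ with the following property. For every symmetric $R$ with $\|R-I\|\le\theta$, if the data are drawn with $\Sigma=I+V(R-I)V^T$, then

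$$\big\|E(V^T\hat\Sigma V)-A\circ R-D\big\|\le CB\sqrt{\varepsilon_n}.$$

The expectation is over both $V$ and the data.

*Remark 5.* Here $V^T\Sigma V=R$, and $A$ and $D$ do not depend on $R$. However nonlinear the estimator is, its average response is a blockwise linear shrinkage. For equivariant estimators, the conclusion holds for each fixed $V$.

**Corollary 1.** Fix $\mathcal P$, a symmetric matrix $A$ and a diagonal matrix $D$. Let $n_{\min}\to\infty$ and $d/n\to\infty$. There exist estimators $\hat\Sigma\succeq0$ with

$$\sup_{\Sigma\in\mathcal S}\sup_{\|\beta\|=1}E\{\beta^T(\hat\Sigma-A\circ\Sigma-D\circ I)\beta\}^2\to0$$

if and only if $A\in\mathcal K$ and $D\succeq0$.

**Corollary 2.** Let $\hat x_i$ be any imputation of $x_i$ that keeps the observed entries. It may be random and may use all the data. Let $\hat\Sigma=n^{-1}\sum_i\hat x_i\hat x_i^T$, or an average of several such matrices. For every probability vector $q$ on $\{1,\dots,K\}$,

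$$\mathcal R(\hat\Sigma)\ge\frac{2\theta}{n}\sum_{i=1}^nq(P_i)\{1-q(P_i)\}-C\sqrt{\varepsilon_n},\qquad q(P)=\sum_{k\in P}q_k .$$

*Remark 6.* If a fraction $\phi$ of the subjects is incomplete, uniform $q$ gives the lower bound $2\theta\phi(K-1)/K^2-C\sqrt{\varepsilon_n}$. Filling in zeros has risk at most $(1+\theta)(\phi+\sqrt{2/n})$. For fixed $\phi>0$, as $n\to\infty$ and $d/n\to\infty$, no imputation is uniformly consistent, and none beats mean imputation by more than a constant factor.

**Corollary 3.** Suppose $n_{\rm comp}=0$, $\min_kn_k\to\infty$ and $d/n\to\infty$. Let $\hat\Sigma\succeq0$ be an equivariant function of the predictors, with $\max_j\hat\sigma_{jj}=O_p(1)$ uniformly over $\mathcal S$. Let $J$ contain the first coordinate of each modality, and let $y=x^T\beta^0+e$ with independent $e\sim N(0,1)$.

Then there are a sequence $\Sigma\in\mathcal S$ and a vector $\beta^0$ supported on $J$, with fixed $\beta^0_J$, for which no choice of $\lambda\ge0$ gives solutions of (1) satisfying $\|\hat\beta-\beta^0\|_1=o_p(1)$. This includes data-dependent choices of $\lambda$.

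## 4. Examples

Table 1 evaluates Theorem 1 as $n_{\min}\to\infty$ and $d/n\to\infty$. In each design every pair of modalities is observed together, so the unrestricted risk $\mathcal M$ tends to zero. The entries are exact limits, not simulations.

**Table 1.** Limiting minimax risk of convex surrogates. Ignoring the data has risk $\theta$.

| $K$ | Patterns | $\rho$ | Limit of $\mathcal M_{\rm cvx}$ |
|---|---|---|---|
| 3 | 123, 12, 13, 1 | $1$ | $0$ |
| 4 | all triples | $4/3$ | $\theta/2$ |
| 3 | all pairs | $3/2$ | $2\theta/3$ |
| 4 | 123, 14, 24, 34 | $5/3$ | $4\theta/5$ |
| 4 | all pairs | $2$ | $\theta$ |

The first row, with equal group sizes, is the simulation pattern of Yu et al. (2020). For it, Corollary 2 with uniform $q$ shows that every imputation has limiting risk at least $\theta/3$. Discarding the three incomplete groups gives limiting risk zero. Their experiments have $d=100$ and $n=400$, so they lie outside this regime and do not conflict with these limits.

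## 5. Conclusion

A convex estimate of the prediction risk can use the pairwise sample size only while the dimension is at most of that order. Far beyond it, complete cases determine the minimax error. If there are none and $d/n\to\infty$, the fractional covering number determines the error exactly.

These results concern estimation of the objective, and they do not rule out consistent sparse regression. Nonconvex programs (Loh and Wainwright 2012), Dantzig-type selectors (Risebrow and Berrett 2026) and basis-dependent projections remain available. We have not determined the constant at which the transition in Theorem 2 occurs, or the transition for modalities of very different dimensions.

## Appendix: Proofs

In the lower bounds we may assume $p_k=d$ for all $k$. To see this, make the surplus coordinates independent standard normal, treat them as auxiliary randomness, and restrict the surrogate to vectors that vanish on them. We write TV for total variation distance.

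### A.1. A Gaussian Approximation to the Posterior

Fix $L\le K$, a map $g:\{1,\dots,m\}\to\{1,\dots,L\}$ and a symmetric $m\times m$ matrix $S$ with $\|S\|\le\theta$. Draw independently

$$u=(u_1,\dots,u_L)\sim N(0,I_{Ld}/d),\qquad z\sim N(0,I_m+S),\qquad \eta_1,\dots,\eta_m\sim N(0,I_d).$$

Put $\ell_k=\|u_k\|$, $v_k=u_k/\ell_k$, $\delta=\max_k|\ell_k-1|$, and

$$\xi_j=z_jv_{g(j)}+(I-v_{g(j)}v_{g(j)}^T)\eta_j .$$

Gaussian concentration gives $P(\delta>t)\le Ce^{-cdt^2}$.

Let $\Xi$ be the $Ld\times m$ matrix whose $j$th column has $\xi_j$ in block $g(j)$ and zeros elsewhere. Put $U=\Xi(\Xi^T\Xi)^{-1/2}$, which has orthonormal columns. Denote the law of $(\Xi,u)$ by $\mathbb P_S$. Under the *null law*, the $\xi_j$ are iid standard normal, and we write $P_0$ and $E_0$.

The singular values of a $d\times m'$ standard Gaussian matrix, $m'\le d$, lie within $\sqrt{m'}+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Applying this to each block gives

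$$P_0\big\{\|U-\Xi/\sqrt d\|>(\sqrt m+t)/\sqrt d\big\}\le2Le^{-t^2/2}. \tag{4}$$

**Lemma 1.** Suppose $\varepsilon=\{(m+\log d)/d\}^{1/2}\le c$. There are a constant $C_1\ge1$ and a positive definite matrix $N_S=N_S(\Xi)$ such that

$$\|N_S-I-USU^T\|\le C_1\varepsilon\quad\text{a.s.},\qquad \mathrm{TV}(\mathbb P_S,\mathbb Q_S)\le C\varepsilon .$$

Here $\mathbb Q_S$ is the law under which $\Xi$ is null and $u\mid\Xi\sim N(0,N_S/d)$.

*Proof.* **Step 1: the law of $\Xi$.** Given $v$, the stacked vector $(\xi_j)$ has covariance $I+WSW^T$, where $W$ is block diagonal with blocks $v_{g(j)}$. For symmetric $H_1,H_2$ of norm less than one, the likelihood ratios of $N(0,I+H_1)$ and $N(0,I+H_2)$ to $N(0,I)$ have inner product $\det(I-H_1H_2)^{-1/2}$.

Let $v'$ be an independent copy of $v$. Put $\varrho_k=v_k^Tv_k'$ and $\Gamma=\mathrm{diag}(\varrho_{g(j)})$. The $\chi^2$ divergence of the law of $\Xi$ from the null law satisfies

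$$1+\chi^2=E\det(I-S\Gamma S\Gamma)^{-1/2}\le E\big(1-\max_k\varrho_k^2\big)^{-m/2}\le\prod_kE(1-\varrho_k^2)^{-m/2}.$$

Since $\varrho_k^2\sim\mathrm{Beta}\{1/2,(d-1)/2\}$, each factor is a ratio of beta functions. The bounds $\sqrt{x-1/2}\le\Gamma(x+1/2)/\Gamma(x)\le\sqrt x$ for the gamma function show that it is at most $\{(d-1)/(d-m-2)\}^{1/2}$. Hence $\chi^2\le Cm/d$, and the law of $\Xi$ is within $C\varepsilon$ of the null law in TV.

**Step 2: a small change of measure.** Put $T=(I+S)^{-1}-I$. Given $u$, the likelihood ratio of $\Xi$ to the null law is a constant times $\exp(-z^TTz/2)$, where $z=\Xi^Tv$.

Let $\Lambda=\mathrm{diag}(\ell_{g(j)})$, so that $\Xi^Tu=\Lambda z$. Let $b_k=\sum_{j:g(j)=k}S_{jj}$, and define

$$Y=\tfrac12\Big\{z^TTz-z^T\Lambda T\Lambda z-\sum_kb_k(\ell_k^2-1)\Big\}.$$

The vectors $z$ and $\ell$ are independent, and $T(I+S)=-S$. Therefore

$$E(z^TTz-z^T\Lambda T\Lambda z\mid\ell)=2\sum_kb_k(\ell_k-1)+O(m\delta^2).$$

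The linear terms in $E(Y\mid\ell)$ cancel, leaving $|E(Y\mid\ell)|\le Cm\delta^2$.

Given $\ell$ with $\delta\le1$, the variable $Y-E(Y\mid\ell)$ is a centered quadratic form in $m$ standard normal variables, with a matrix of norm at most $C\delta$. For a small constant $c_0$ and $\delta\le c_0$, this gives $E(e^{2Y}\mid\ell)\le e^{Cm\delta^2}$. Using $e^Y\ge1+Y$,

$$E\{(e^Y-1)^2\mid\ell\}\le e^{Cm\delta^2}-1+2Cm\delta^2\qquad(\delta\le c_0).$$

By the tail bound for $\delta$, the right side has expectation at most $Cm/d$. Thus $E|e^Y1\{\delta\le c_0\}-1|\le C\varepsilon$. The probability measure $\tilde{\mathbb P}$ proportional to $e^Y1\{\delta\le c_0\}\,\mathbb P_S$ is therefore within $C\varepsilon$ of $\mathbb P_S$ in TV.

**Step 3: the conditional law.** Under $\tilde{\mathbb P}$, the density of $u$ given $\Xi$ is proportional to

$$\exp(-d\,u^T\Omega u/2)\,1\{\delta\le c_0\},\qquad \Omega=I+\Xi T\Xi^T/d+\mathrm{diag}(b_kI_d)/d .$$

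Let $\mathcal G=\{\|U-\Xi/\sqrt d\|\le2\varepsilon\}$. By (4), $P_0(\mathcal G^c)\le2L/d$. On $\mathcal G$ we have $\|\Omega-I-UTU^T\|\le C\varepsilon$, because $|b_k|\le m$. Also $(I+UTU^T)^{-1}=I+USU^T$, whose eigenvalues lie in $[1-\theta,1+\theta]$.

Define $N_S=\Omega^{-1}$ on $\mathcal G$ and $N_S=I+USU^T$ elsewhere. The first claim follows.

Under $N(0,N_S/d)$, each $\ell_k^2$ has mean $1+O(\varepsilon)$ and variance $O(1/d)$. On $\mathcal G$, dropping the restriction $\delta\le c_0$ thus changes the conditional law by at most $C/d$ in TV. By Steps 1 and 2, the law of $\Xi$ under $\tilde{\mathbb P}$ is within $C\varepsilon$ of the null law. Adding these errors proves the second claim. ∎

We also use a **midpoint coupling**. If $N_1\preceq N_2$, draw independent $b\sim N(0,N_1)$ and $b'\sim N(0,N_2-N_1)$. Then $b$ is the midpoint of $b+b'$ and $b-b'$, each of which has law $N(0,N_2)$.

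### A.2. Proof of Theorem 1

**Upper bound.** The case $\rho\ge2$ is immediate. Otherwise, let $a_P\in\mathbb R^K$ have entries $1\{k\in P\}/t_k$, and put $A=\sum_P\pi_Pa_Pa_P^T$. Then $A_{kk}=1/t_k\le1$ and $E\hat\Sigma^\star=I+A\circ(\Sigma-I)$.

Since $\sum_P\pi_Pa_P=\mathbf 1$ and $\sum_P\pi_P=\rho$, the Cauchy–Schwarz inequality gives $A'=A-\mathbf 1\mathbf 1^T/\rho\succeq0$. The diagonal entries of $A'$ are at most $1-1/\rho$. The Schur product theorem then gives $\|A'\circ(\Sigma-I)\|\le\theta(1-1/\rho)$. Hence

$$\|E\hat\Sigma^\star-\Sigma\|=\|A'\circ(\Sigma-I)-(1-1/\rho)(\Sigma-I)\|\le2\theta(1-1/\rho).$$

For unit $\beta$, the variance of $\beta^T\hat\Sigma^\star\beta$ is at most $8\sum_P\pi_P^2/n_P\le32/n_{\min}$. This proves the upper bound.

**Lower bound.** We may assume that $\varepsilon_n$ is small. Linear programming duality in (2) gives a probability vector $q$ with $q(P)\le1/\rho$ for all $P\in\mathcal P$. Put

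$$w_k=\sqrt{q_k},\qquad M=2ww^T-I,\qquad \gamma=\max\{2/\rho-1,0\}.$$

Then $\|M\|=1$, $w^TMw=1$ and $\Delta=\theta(1-\gamma)$. Every principal submatrix $M_P$ with $P\in\mathcal P$ satisfies $M_P\preceq\{2q(P)-1\}I\preceq\gamma I$.

Take $\Sigma_\pm=I\pm\theta VMV^T\in\mathcal S$. The observed vectors $x_{ik}$ follow the model $\mathbb P_{\pm S}$ of Section A.1, with $L=K$, $m=\sum_i|P_i|\le Kn$ and $S=\theta\,\mathrm{diag}(M_{P_1},\dots,M_{P_n})$.

Write $w\circ u=(w_1u_1,\dots,w_Ku_K)$. Under $\mathbb P_{\pm S}$,

$$E\|w\circ u\|^2=1,\qquad (w\circ u)^T\Sigma_\pm(w\circ u)=1\pm\theta+O(\delta+\delta^2). \tag{5}$$

Set $\kappa_\pm=1\pm(\theta\gamma+C_1\varepsilon)$. Since $USU^T\preceq\theta\gamma I$, Lemma 1 gives

$$N_S/\kappa_+\preceq I\preceq N_{-S}/\kappa_- .$$

Draw null data and apply the midpoint coupling conditionally on them. This produces $u^0,u^1,u^2$ such that $(\Xi,u^0)\sim\mathbb Q_S$, $(\Xi,u^j)\sim\mathbb Q_{-S}$ for $j=1,2$, and

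$$u^0/\sqrt{\kappa_+}=\tfrac12(u^1+u^2)/\sqrt{\kappa_-}.$$

For a convex surrogate $F$, define

$$e_0=1+\theta-\kappa_+F\Big(\frac{w\circ u^0}{\sqrt{\kappa_+}}\Big),\qquad e_j=\kappa_-F\Big(\frac{w\circ u^j}{\sqrt{\kappa_-}}\Big)-(1-\theta),\quad j=1,2.$$

Convexity and $\kappa_++\kappa_-=2$ imply

$$\frac{\kappa_-}{2}e_0+\frac{\kappa_+}{4}e_1+\frac{\kappa_+}{4}e_2\ \ge\ \frac{\kappa_-(1+\theta)-\kappa_+(1-\theta)}2=\Delta-C_1\varepsilon . \tag{6}$$

The three weights sum to one, and each is at least $(1-\theta)/4$. So (6) remains true when each $e_j$ is replaced by $\min\{|e_j|,4/(1-\theta)\}$.

By Lemma 1, the expectation of each truncated variable changes by at most $C\varepsilon$ when $\mathbb Q_{\pm S}$ is replaced by $\mathbb P_{\pm S}$. Under $\mathbb P_{\pm S}$, conditioning on $u$ fixes both $\Sigma$ and the argument of $F$. By (5), the expectation is then at most $\mathcal R(F)+Cd^{-1/2}$. Therefore $\mathcal R(F)\ge\Delta-C\varepsilon_n$.

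Finally, (6) shows that some $e_j$ is at least $\Delta-C_1\varepsilon$ with probability at least $1/3$. Transfer this event to $\mathbb P_{\pm S}$, and remove the event $\delta>C\varepsilon$, which has probability at most $C/d$. On what remains, $\|w\circ u\|^2=1+O(\varepsilon)$ and the remainder in (5) is $O(\varepsilon)$. Fixing a suitable value of $u$ gives the last assertion. ∎

### A.3. Proof of Theorem 2

**Part (a).** The variable $\beta_k^T\tilde\Sigma_{kl}\beta_l$ is unbiased, with standard deviation at most $2\sqrt2\,\|\beta_k\|\|\beta_l\|/\sqrt{n_{\rm pair}}$. Summing over $k$ and $l$ gives the upper bound.

Suppose modalities 1 and 2 attain $n_{\rm pair}$. Compare $\Sigma=I$ with the matrix in which one covariance between these modalities equals $t=\theta/(2\sqrt{n_{\rm pair}})$. The Kullback–Leibler divergence from the identity model is $-\tfrac12n_{\rm pair}\log(1-t^2)\le1/4$. The two quadratic forms differ by $t$ at a unit vector. Le Cam's two-point bound completes the proof.

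**Part (b).** Use $\tilde\Sigma$ if it is positive semidefinite, and $I$ otherwise. The squared risk is at most $C/n_{\rm pair}+P(\|\tilde\Sigma-\Sigma\|>1-\theta)$. Apply Bernstein's inequality to each block at each point of a $1/4$-net of the unit sphere. The probability is at most $2K^29^pe^{-c'n_{\rm pair}}$ for a constant $c'>0$. This is $O(1/n_{\rm pair})$ when $p\le c\,n_{\rm pair}$. The lower bound follows from (a).

**Parts (c) and (d).** For the upper bounds, use the complete-case covariance matrix, or $I$ if $n_{\rm comp}=0$. For the lower bounds, let $F$ be convex. We may assume $\mathcal R=\mathcal R(F)\le1$.

**Step 1: a perturbation that affects complete cases most.** Fix $\zeta\in(0,\theta/2]$ and put $\sigma=1+\theta-\zeta$. Let $R=\sigma I_K-\zeta\mathbf 1\mathbf 1^T/K$. Let $M$ have entries $M_{12}=M_{21}=\zeta$ and zeros elsewhere. Then $R\succeq(1+\theta-2\zeta)I\succeq I$. For every unit vector $v\in\mathbb R^d$, both

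$$\Sigma_0=R\otimes I_d\qquad\text{and}\qquad\Sigma_1=\Sigma_0-M\otimes vv^T$$

belong to $\mathcal S$.

If $P\supseteq\{1,2\}$ has size $r$, then $R_P^{-1}=\sigma^{-1}\{I+\zeta\mathbf 1\mathbf 1^T/(K\sigma-r\zeta)\}$. The nonzero eigenvalues of $R_P^{-1/2}M_PR_P^{-1/2}$ are therefore

$$-\frac\zeta\sigma\qquad\text{and}\qquad s_r=\frac\zeta\sigma\Big(1+\frac{2\zeta}{K\sigma-r\zeta}\Big).$$

The formula for $s_r$ and the bound $R\succeq I$ give $0<s_{K-1}<s_K\le\zeta$.

Whiten each such subject by $R_P^{-1/2}$ and rotate to this eigenbasis. Under $\Sigma_1$, this produces independent vectors with covariances $I_d-svv^T$, one for each eigenvalue $s$. The vectors with $s=0$, and all other subjects, have the same law under $\Sigma_0$ and $\Sigma_1$. We treat them as auxiliary randomness.

What remains is the model of Section A.1 with $L=1$, $m=2n_{\rm pair}$ and a diagonal matrix $S$. Its null law corresponds to $\Sigma_0$. Exactly $n_{\rm comp}$ diagonal entries of $S$ equal $-s_K$, and the others are at least $-s_{K-1}$. Let $\Pi$ project onto the $n_{\rm comp}$ corresponding columns of $U$. For small $\varepsilon$, Lemma 1 gives

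$$N_S\succeq a\Pi+b(I-\Pi),\qquad a=1-s_K-C_1\varepsilon,\quad b=1-s_{K-1}-C_1\varepsilon, \tag{7}$$

with $1/4\le a<b\le1-\varepsilon$.

Choose a unit vector $w$ with $Mw=s_KRw$. Put $\nu=w^TRw\in[1+\theta-2\zeta,2]$ and $f(u)=F(w\otimes u)$. Under $\Sigma_0$, the target of $f(u)$ is $\nu\|u\|^2$. Under $\Sigma_1$ with $v=u/\|u\|$, it is $\nu(1-s_K)\|u\|^2$.

**Step 2: convexity forces a large derivative.** Draw data from $\Sigma_0$ and an independent $G\sim N(0,bI_d/d)$. Note that $E\|G\|^4=b^2(1+2/d)\le1$. For $0<t\le1$, define

$$G_t=t\Pi G+(I-\Pi)G,\qquad\psi(t)=Ef(G_t).$$

Given the data, the density of $G_t$ relative to that of $G$ is at most $t^{-n_{\rm comp}}$, so $\psi$ is finite. It is convex, and $\psi(1)\ge\nu b-\mathcal R$.

Put $t_0=\sqrt{a/b}$ and $f_+=\max(f,0)$. Given the data, $G_{t_0}$ is the midpoint of two vectors distributed as $G$. Since $f_+^2$ is convex, $Ef_+(G_{t_0})^2\le Ef(G)^2\le9$.

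By (7), $G_{t_0}$ is also the midpoint of vectors $u^1,u^2$ with $(\Xi,u^j)\sim\mathbb Q_S$. For any $h>0$,

$$\min\{f_+(G_{t_0}),h\}\le\tfrac12\sum_{j=1}^2\min\{f_+(u^j),2h\}.$$

Under $\mathbb P_S$ we have $Ef_+(u)\le\nu(1-s_K)+\mathcal R$. Lemma 1 and the second-moment bound now give

$$\psi(t_0)\le\nu(1-s_K)+\mathcal R+Ch\varepsilon+9/h .$$

Taking $h=\varepsilon^{-1/2}$ yields $\psi(1)-\psi(t_0)\ge\nu(b-a)-2\mathcal R-C\sqrt\varepsilon$.

We have $1-t_0=(b-a)/(b+\sqrt{ab})$, and $b-a=s_K-s_{K-1}$ depends only on $K$, $\theta$ and $\zeta$. By convexity, the left derivative at 1 satisfies

$$\psi'(1)\ge\frac{\psi(1)-\psi(t_0)}{1-t_0}\ge2\nu(1-\zeta)-C_\zeta(\mathcal R+\sqrt\varepsilon), \tag{8}$$

where $C_\zeta$ may also depend on $\zeta$.

**Step 3: the derivative bounds the variance.** Differentiating the Gaussian density, as in the Cramér–Rao inequality, gives

$$\psi'(1)=E\{f(G)Z\},\qquad Z=d\|\Pi G\|^2/b-n_{\rm comp}.$$

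This is justified because $f(G)$ is square integrable. The variable $Z$ has mean zero and variance $2n_{\rm comp}$, and $E(\|G\|^2Z)=2bn_{\rm comp}/d$. Since $E\{f(G)-\nu\|G\|^2\}^2\le\mathcal R^2$,

$$\psi'(1)\le C\varepsilon^2+\mathcal R\sqrt{2n_{\rm comp}} .$$

Combining this with (8),

$$\mathcal R\,\big(\sqrt{2n_{\rm comp}}+C_\zeta\big)\ge2(1+\theta-2\zeta)(1-\zeta)-C_\zeta\sqrt\varepsilon,\qquad \varepsilon^2=\frac{2n_{\rm pair}+\log d}{d}.$$

For (c), take $\zeta=\theta/2$. The right side is at least $1/2$ once $d/n_{\rm pair}$ exceeds a constant. For (d), pass to the limit with $\zeta$ fixed, and then let $\zeta\downarrow0$. ∎

### A.4. Proof of Theorem 3

If $\varepsilon_n$ exceeds a fixed small constant, take $A=D=0$. Otherwise apply Lemma 1 with $L=K$ and $S=\mathrm{diag}\{(R-I)_{P_i}\}$.

Fix a unit vector $w\in\mathbb R^K$. Put $H=(ww^T)\circ\hat\Sigma\succeq0$ and $\tau=\mathrm{tr}(\hat\Sigma)/d$. Then $\mathrm{tr}(H)\le d\tau$ and $E_0\tau^2\le K^2B^2$.

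Under $\mathbb P_S$, the variable $u^THu=(w\circ u)^T\hat\Sigma(w\circ u)$ has second moment at most $CB^2$. The same holds under $\mathbb Q_S$, where its conditional second moment is at most $3\{\mathrm{tr}(HN_S)/d\}^2\le C\tau^2$. By Lemma 1 and the Cauchy–Schwarz inequality, its two means differ by at most $CB\sqrt\varepsilon$.

Under $\mathbb P_S$, the vector $\ell$ is independent of $V$ and the data, and $E\ell_k\ell_l=1+O(1/d)$. The mean is therefore $w^TE(V^T\hat\Sigma V)w+O(B/d)$.

Under $\mathbb Q_S$, the mean is $E_0\mathrm{tr}(HN_S)/d$. By (4) and Lemma 1, $E_0\|N_S-I-\Xi S\Xi^T/d\|^2\le C\varepsilon^2$. Since $H\succeq0$, this mean equals

$$\sum_kw_k^2h_k+w^T\{A\circ(R-I)\}w+O(B\varepsilon),$$

where $h_k=E_0\mathrm{tr}(\hat\Sigma_{kk})/d$ and

$$A=\sum_iA_i,\qquad (A_i)_{kl}=d^{-2}E_0(x_{ik}^T\hat\Sigma_{kl}x_{il})\,1\{k,l\in P_i\}. \tag{9}$$

Each $A_i$ is positive semidefinite, so $A\in\mathcal K$. Also, by (4),

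$$A_{kk}\le d^{-2}E_0\{\mathrm{tr}(\hat\Sigma_{kk})\|\Xi\|^2\}\le h_k+CB\varepsilon .$$

Take $D_{kk}=\max(h_k-A_{kk},0)$. Neither $A$ nor $D$ depends on $w$ or $R$, which proves the theorem. ∎

### A.5. Proofs of the Corollaries

**Corollary 1.** Suppose $A=\sum_PA^P\in\mathcal K$ and $D\succeq0$. The estimator

$$\sum_Pn_P^{-1}\sum_{i:P_i=P}A^P\circ(x_ix_i^T)+D\circ I$$

uses only observed blocks and is positive semidefinite. It is unbiased for the target, and the variances of its quadratic forms at unit vectors tend to zero uniformly.

Conversely, Theorem 3 gives $A_n\in\mathcal K$ and $D_n\succeq0$ such that $A_n\circ R+D_n\to A\circ R+D$ for all symmetric $R$ near $I$. Hence $A_n\to A$ and $D_n\to D$. The cone $\mathcal K$ is closed, because the summands of a convergent sequence have bounded traces. ∎

**Corollary 2.** We may assume that $\varepsilon_n$ is small and $\mathcal R(\hat\Sigma)\le1$. Then Theorem 3 applies with $B=3$.

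Let $c_i\in\mathbb R^K$ have entries $\|x_{ik}\|^2/d$ on $P_i$ and zeros elsewhere. For a single imputation, $\hat\Sigma\succeq\hat x_i\hat x_i^T/n$, so (9) gives

$$A_i\succeq E_0(c_ic_i^T)/n\succeq\mathbf 1_{P_i}\mathbf 1_{P_i}^T/n .$$

By linearity, the same holds for averages of imputations.

Put $w_k=\sqrt{q_k}$ and $R_\pm=I\pm\theta(2ww^T-I)$. Define $a=\sum_kq_kA_{kk}$, $h=a+w^TDw$ and $b=2q^TAq-a$. Then $w^T(A\circ R_\pm+D)w=h\pm\theta b$, while $w^TR_\pm w=1\pm\theta$. Taking the larger of the two biases,

$$\mathcal R(\hat\Sigma)+C\sqrt{\varepsilon_n}\ge|h-1|+\theta|1-b|\ge\theta(h-b)\ge2\theta\,\mathrm{tr}\big[A\{\mathrm{diag}(q)-qq^T\}\big].$$

Since $\mathrm{diag}(q)-qq^T\succeq0$, the lower bounds on the $A_i$ give the result. ∎

**Corollary 3.** Here $\rho\ge K/(K-1)$, so $\Delta\ge2\theta/K$. By the last part of Theorem 1 and equivariance, there is a sequence $\Sigma\in\mathcal S$ along which $Z_n=\hat\Sigma_{JJ}-\Sigma_{JJ}$ does not tend to zero in probability. The law of $Z_n$ does not depend on $\beta^0$.

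Suppose that for each fixed $b=\beta_J^0$ with no zero entries, some choice of $\lambda$ gives $\|\hat\beta-\beta^0\|_1=o_p(1)$. With probability tending to one, the optimality conditions give

$$(\hat\Sigma\hat\beta)_J=\tilde\mu_J-\lambda\,\mathrm{sign}(b).$$

Positive semidefiniteness bounds every entry of $\hat\Sigma$ by $\max_j\hat\sigma_{jj}$, so the left side is $\hat\Sigma_{JJ}b+o_p(1)$. Also $\tilde\mu_J=\Sigma_{JJ}b+o_p(1)$.

Let $Q_s$ project onto the orthogonal complement of $s=\mathrm{sign}(b)$. Then $Q_sZ_nb=o_p(1)$. Every open orthant contains a basis, so $Q_sZ_n=o_p(1)$ for each sign vector $s$. For two nonparallel sign vectors $s$ and $s'$, the matrix $Q_s+Q_{s'}$ is invertible. Hence $Z_n=o_p(1)$, a contradiction. ∎

## References

Anderson, T. W. (1955), "The Integral of a Symmetric Unimodal Function Over a Symmetric Convex Set and Some Probability Inequalities," *Proceedings of the American Mathematical Society*, 6, 170–176.

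Berlin, T. H., and Kac, M. (1952), "The Spherical Model of a Ferromagnet," *Physical Review*, 86, 821–835.

Boman, E. G., Chen, D., Parekh, O., and Toledo, S. (2005), "On Factor Width and Symmetric H-matrices," *Linear Algebra and Its Applications*, 405, 239–248.

Bordino, A., and Berrett, T. B. (2024), "Tests of Missing Completely At Random Based on Sample Covariance Matrices," arXiv:2401.05256.

Cai, T. T., and Zhang, A. (2016), "Minimax Rate-optimal Estimation of High-dimensional Covariance Matrices With Incomplete Data," *Journal of Multivariate Analysis*, 150, 55–74.

Datta, A., and Zou, H. (2017), "CoCoLasso for High-dimensional Error-in-variables Regression," *The Annals of Statistics*, 45, 2400–2426.

Davidson, K. R., and Szarek, S. J. (2001), "Local Operator Theory, Random Matrices and Banach Spaces," in *Handbook of the Geometry of Banach Spaces*, Vol. 1, Amsterdam: North-Holland, pp. 317–366.

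Kume, A., and Wood, A. T. A. (2005), "Saddlepoint Approximations for the Bingham and Fisher–Bingham Normalising Constants," *Biometrika*, 92, 465–476.

LaMotte, L. R. (1973), "On Non-negative Quadratic Unbiased Estimation of Variance Components," *Journal of the American Statistical Association*, 68, 728–730.

Loh, P.-L., and Wainwright, M. J. (2012), "High-dimensional Regression With Noisy and Missing Data: Provable Guarantees With Nonconvexity," *The Annals of Statistics*, 40, 1637–1664.

Lounici, K. (2014), "High-dimensional Covariance Matrix Estimation With Missing Observations," *Bernoulli*, 20, 1029–1058.

Onatski, A., Moreira, M. J., and Hallin, M. (2013), "Asymptotic Power of Sphericity Tests for High-dimensional Data," *The Annals of Statistics*, 41, 1204–1231.

Park, S., Lee, S., Yen, N. T. H., Long, N. P., and Lim, J. (2024), "Linear Shrinkage Convexification of Penalized Linear Regression With Missing Data," arXiv:2412.19963.

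Perry, A., Wein, A. S., Bandeira, A. S., and Moitra, A. (2018), "Optimality and Sub-optimality of PCA I: Spiked Random Matrix Models," *The Annals of Statistics*, 46, 2416–2451.

Risebrow, B. M., and Berrett, T. B. (2026), "Semi-supervised Linear Regression With Missing Covariates," arXiv:2602.13729.

Takada, M., Fujisawa, H., and Nishikawa, T. (2019), "HMLasso: Lasso With High Missing Rate," in *Proceedings of the 28th International Joint Conference on Artificial Intelligence*.

Yu, G., Li, Q., Shen, D., and Liu, Y. (2020), "Optimal Sparse Linear Prediction for Block-missing Multi-modality Data Without Imputation," *Journal of the American Statistical Association*, 115, 1406–1419.
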